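# From Vanishing to Negligible Error in First-Order Conditional Logic: How Large Can the Domain Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In first-order conditional logic, $\varphi\to\psi$ can be read as saying that $\Pr_n(\neg\psi\mid\varphi)$ tends to 0 (*$\epsilon$-semantics*) or that it is negligible (*super-polynomial semantics*). Halpern showed that, over a countable domain, the first reading can be turned into the second by changing only the probabilities. I determine exactly how far countability can be relaxed, for structures with discrete probability measures. The theorem holds for all domains of size at most $\kappa$ iff $\kappa<\mathrm{add}(\mathcal M)$, that is, iff every union of $\kappa$ meager sets of reals is meager. The reverse conversion is always possible iff $\kappa$ is less than the bounding number $\mathfrak b$. At size $\aleph_1$, both statements are therefore independent of ZFC. Both fail outright in a structure that describes nonuniform adversaries guessing a prefix of a random key. The same thresholds govern the satisfiability of sets of $\kappa$ sentences relative to a first-order background theory.

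## 1 Introduction

A cryptographer who calls an attack unlikely usually means that its probability is *negligible*: as a function of the security parameter, it eventually drops below every inverse polynomial. In the $\epsilon$-semantics of default reasoning (Adams 1975; Goldszmidt, Morris, and Pearl 1993), an exception is unlikely if its probability merely tends to 0. Motivated by the protocol logic of Datta et al. (2005), Halpern (2008; 2017) compared these two readings of the conditional $\varphi\to\psi$. He proved that the probabilities in a structure with a countable domain can be replaced so that the formulas true under the cryptographic reading are exactly those that were true under the $\epsilon$ reading. This let him carry over the completeness theorem of Friedman, Halpern, and Koller (2000).

Countable domains are enough for completeness. They do not, however, include all the structures of interest in security. To quantify over nonuniform adversaries, for example, we need a domain of size $2^{\aleph_0}$. Are the two readings still interchangeable?

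Halpern's proof passes to a subsequence of the given probability measures, and it is not surprising that this method stops working at some point. But his theorem allows an arbitrary new sequence. The new measures need not resemble the old ones, and they may give a troublesome event probability 0. A counterexample has to defeat all of them.

The first main result of this paper is that the least domain size at which the theorem fails is exactly $\mathrm{add}(\mathcal M)$, the least number of meager sets of reals whose union is not meager. (Throughout, the measures in a structure are discrete, as is usual in security.) The second concerns the reverse conversion, from the cryptographic reading to the $\epsilon$ reading. This might look trivial, since negligible sequences tend to 0, but false conditionals must stay false. It first fails at the bounding number $\mathfrak b$.

Both cardinals lie between $\aleph_1$ and $2^{\aleph_0}$, and it is consistent that they differ. So Halpern's bound on the domain cannot be raised to $\aleph_1$ in ZFC, while under Martin's axiom it can be raised to any cardinal below the continuum.

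All the counterexamples are substructures of a single structure with one unary predicate. A world is a uniformly random key, a domain element is a nonuniform strategy for guessing a prefix of the key, and the predicate says that the guess is right. For this structure, neither conversion is possible. The obstruction also survives a change of worlds and domain. For vocabularies of size $\kappa$, satisfiability of sets of sentences relative to a background theory passes from one semantics to the other exactly below the same two thresholds.

Two earlier arguments are close to those used here. Bellare (2002) showed that countably many negligible functions have a common eventual negligible bound. The positive results below extend his diagonalization and Halpern's. Raghavan and Shelah (2017) showed that there is a family of at most $\mathfrak d$ sets of density zero such that every infinite set of integers has infinite intersection with one of them, where $\mathfrak d$ is the dominating number. They take slow diagonals through $\aleph_1$ nested sequences of sets and then apply the pigeonhole principle. Lemma 3.5 and Proposition 3.7 follow that pattern. Here only $\mathfrak b$ diagonals are available, and the polynomial witnessing that an event is not negligible depends on the event. I handle this using a coloring theorem of Todorčević (1987). Reaching $\mathrm{add}(\mathcal M)$ takes a separate construction, in which the relevant vanishing probabilities even share a rate of convergence.

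Section 2 reviews the logic and the set theory that is needed. Section 3 treats small domains, large domains, and sets of sentences, in that order.

## 2 First-Order Conditional Logic

Formulas are built from the atomic formulas of a first-order vocabulary using Boolean connectives, quantifiers, and the binary operator $\to$, which may be nested. The vocabulary is finite unless I say otherwise.

A *PS structure* is a tuple $M=(D,W,\pi,\mathcal P)$. Here $D$ is a domain, $W$ is a set of worlds, $\pi$ interprets the vocabulary over $D$ at each world, and $\mathcal P=(\Pr_1,\Pr_2,\ldots)$ is a sequence of probability measures on $W$. I take each measure to be *discrete*: it is defined on all subsets of $W$, countably additive, and concentrated on a countable set. A conditional probability $\Pr_n(A\mid B)$ always measures an error below, and is taken to be 0 if $\Pr_n(B)=0$.

"Almost all" means "all but finitely many". A sequence $(e_n)$ of nonnegative reals is *vanishing* if it tends to 0. It is *negligible* if, for each $k$, we have $e_n\le n^{-k}$ for almost all $n$.

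The two semantics $\models^\epsilon$ and $\models^{sp}$ treat atomic formulas, connectives, and quantifiers classically. Given a valuation $V$, let $[\![\varphi]\!]_{M,V}$ be the set of worlds where $\varphi$ holds in the semantics under consideration. Then $\varphi\to\psi$ holds at a world iff the *error sequence*
$$\Pr\nolimits_n\big([\![\varphi\wedge\neg\psi]\!]_{M,V}\ \big|\ [\![\varphi]\!]_{M,V}\big)$$
is vanishing (for $\models^\epsilon$) or negligible (for $\models^{sp}$).

**Definition 2.1:** A sequence $\mathcal P'$ is an *sp-companion* of $M=(D,W,\pi,\mathcal P)$ if $M'=(D,W,\pi,\mathcal P')$ is a PS structure and, for all $\varphi$, $V$, and $w$,
$$(M,V,w)\models^\epsilon\varphi\quad\text{iff}\quad(M',V,w)\models^{sp}\varphi.$$
An *$\epsilon$-companion* is defined in the same way, with the two semantics exchanged. ∎

Theorem 3.1 of Halpern (2008) provides an sp-companion when $D$ is countable. (It is stated for truth at all worlds rather than world by world. The counterexamples below use only formulas whose truth does not depend on the world, so they apply to either version.)

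A family $F\subseteq\mathbb N^{\mathbb N}$ is *bounded* by $g$ if each $f\in F$ satisfies $f(n)<g(n)$ for almost all $n$. The least size of a family with no bound is $\mathfrak b$. The least number of meager sets that cover the real line is $\mathrm{cov}(\mathcal M)$. We have $\aleph_1\le\mathrm{add}(\mathcal M)\le\mathfrak b\le2^{\aleph_0}$. I use three theorems of ZFC. The first two can also be found in Blass (2010, Section 5).

- **S1** (Truss 1977; Miller 1981). $\mathrm{add}(\mathcal M)=\min(\mathfrak b,\mathrm{cov}(\mathcal M))$.
- **S2** (Bartoszyński 1987, building on Miller 1982). $\mathrm{cov}(\mathcal M)$ is the least size of a family $F\subseteq\mathbb N^{\mathbb N}$ for which there is no $z\in\mathbb N^{\mathbb N}$ that agrees with each $f\in F$ at infinitely many points.
- **S3** (Todorčević 1987). There is a coloring $c(\alpha,\beta)$ of the pairs $\alpha<\beta<\omega_1$ by a countably infinite set of colors such that every uncountable subset of $\omega_1$ contains a pair of every color.

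## 3 Passing between the two semantics

### 3.1 Small Domains

In this subsection, $\kappa$ is an infinite cardinal, and $M=(D,W,\pi,\mathcal P)$ is a PS structure whose domain and vocabulary have size at most $\kappa$. The first step is to eliminate the syntax.

**Lemma 3.1:** *There is a family $\mathcal E$ of at most $\kappa$ pairs $(A,B)$, with $A\subseteq B\subseteq W$, such that $\mathcal P'$ is an sp-companion of $M$ provided that, for all $(A,B)\in\mathcal E$,*
$$\Pr\nolimits_n(A\mid B)\text{ is vanishing}\quad\text{iff}\quad\Pr\nolimits'_m(A\mid B)\text{ is negligible}.$$
*The same holds for $\epsilon$-companions, with "vanishing" and "negligible" exchanged.*

**Proof:** Let $\mathcal E$ consist of the pairs $([\![\varphi\wedge\neg\psi]\!]_{M,V},[\![\varphi]\!]_{M,V})$, evaluated in the semantics used for $M$. Each pair is determined by two formulas and finitely many values of $V$, so $|\mathcal E|\le\kappa$. By induction, each formula defines the same set of worlds in $M$ as it does in $M'$ under the other semantics. The step for $\to$ is the hypothesis on $\mathcal P'$. The other steps do not involve probabilities. ∎

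**Proposition 3.2:** *If $\kappa<\mathrm{add}(\mathcal M)$, then $M$ has an sp-companion.*

**Proof:** By S1, $\kappa<\mathfrak b$ and $\kappa<\mathrm{cov}(\mathcal M)$. Consider the sequences $e_n=\Pr_n(A\mid B)$ for $(A,B)\in\mathcal E$.

For each vanishing $e$, choose $f_e(m)$ so that $e_n\le2^{-m}$ for all $n\ge f_e(m)$. Let $g\ge1$ bound these functions.

For each nonvanishing $e$, choose $\delta_e>0$ such that $e_n\ge\delta_e$ infinitely often. Let $f'_e(m)$ be the least $n\ge g(m)$ with $e_n\ge\delta_e$. By S2, some $z$ agrees infinitely often with each $f'_e$.

Let $n(m)=\max(g(m),z(m))$ and $\Pr'_m=\Pr_{n(m)}$. If $e$ is vanishing, then $e_{n(m)}\le2^{-m}$ for almost all $m$. Otherwise $n(m)=f'_e(m)$, and hence $e_{n(m)}\ge\delta_e$, for infinitely many $m$. Now apply Lemma 3.1. ∎

Reindexing cannot work in the other direction, since an error of $1/n$ has to be turned into one that does not vanish. Instead, I increase the weight of some worlds. It is not necessary to choose the right ones, because under $\epsilon$-semantics one measure can be replaced by an arbitrarily long finite list of measures. This is why $\mathrm{cov}(\mathcal M)$ plays no role.

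**Proposition 3.3:** *If $\kappa<\mathfrak b$, then $M$ has an $\epsilon$-companion.*

**Proof:** Again consider the sequences $e_n=\Pr_n(A\mid B)$ for $(A,B)\in\mathcal E$. For each negligible $e$, choose $f_e(k)$ so that $e_n\le n^{-k-1}$ for all $n\ge f_e(k)$. Let $g$ be a strictly increasing bound for these functions. Let $k(n)$ be the largest $k$ with $g(k)\le n$, or 0 if there is none, and let $R(n)=n^{k(n)}$. Then $k(n)\to\infty$, and each negligible $e$ under consideration satisfies
$$R(n)\,e_n\le1/n\quad\text{for almost all }n.\tag{1}$$

Let $w_1,w_2,\ldots$ list, possibly with repetition, a countable set on which all the $\Pr_n$ are concentrated. For $(A,B)\in\mathcal E$, choose $t_A(n)$ so that
$$\Pr\nolimits_n(A\cap\{w_1,\ldots,w_{t_A(n)}\})\ge\Pr\nolimits_n(A)/2.$$
Let $t$ bound the functions $t_A$.

For $S\subseteq\{w_1,\ldots,w_{t(n)}\}$, obtain the measure $Q_{n,S}$ from $\Pr_n$ by multiplying the weight of each world in $S$ by $R(n)$ and normalizing. Let $\mathcal P'$ list all the $Q_{n,S}$ in order of $n$. There are finitely many for each $n$.

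Since $Q_{n,S}(A\mid B)\le R(n)\Pr_n(A\mid B)$, it follows from (1) that negligible errors become vanishing errors.

Suppose that $\Pr_n(A\mid B)$ is not negligible. As $k(n)\to\infty$, there are infinitely many $n$ with $R(n)\Pr_n(A)\ge\Pr_n(B)>0$ and $t_A(n)\le t(n)$. For such an $n$, take $S=A\cap\{w_1,\ldots,w_{t(n)}\}$. Before normalization, $A$ has weight at least $\Pr_n(B)/2$, and $B\setminus A$ has weight at most $\Pr_n(B)$. Thus $Q_{n,S}(A\mid B)\ge1/3$, and the new error does not vanish. Now apply Lemma 3.1. ∎

### 3.2 Large Domains

From now on, $W$ is the set of nonempty finite binary strings, called *keys*, and $\Pr_n$ is uniform on $\{0,1\}^n$.

A set $A\subseteq W$ is a *guess* if, for each $n$, the set $A\cap\{0,1\}^n$ either is empty or consists of all keys of length $n$ with some given prefix, possibly the empty one. Thus a guess is the success event of an adversary who, for each key length, either abstains or announces a prefix. Every guess is recognized by a nonuniform family of linear-size circuits. For a set $Z$ of positive integers, $W_Z=\{w:|w|\in Z\}$ is a guess.

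Given a nonempty set $D$ of guesses, let $M_D$ be the PS structure with domain $D$, these worlds and measures, and one unary predicate $G$, which holds of $A$ at $w$ iff $w\in A$.

With a view to Section 3.3, I rule out even finitely additive companions. A *charge* is a finitely additive probability $\nu$ on all subsets of $W$. Its *atomic part* is
$$\hat\nu(A)=\sum_{w\in A}\nu(\{w\})\le\nu(A).$$

**Lemma 3.4:** *Let $\nu_1,\nu_2,\ldots$ be charges, and let $Z_\beta$, $\beta<\omega_1$, be sets of positive integers with pairwise finite intersections. For all but countably many $\beta$, we have $\nu_m(A)=\hat\nu_m(A)$ for all $m$ and all $A\subseteq W_{Z_\beta}$.*

**Proof:** The function $\nu_m-\hat\nu_m$ is nonnegative, finitely additive, at most 1, and zero on finite sets. The sets $W_{Z_\beta}$ have pairwise finite intersections, so it is at least $1/j$ on at most $j$ of them. Discard these indices $\beta$, for all $m$ and $j$. ∎

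Given a decreasing sequence $T^0\supseteq T^1\supseteq\cdots$ of sets of keys and a function $h$ from key lengths to $\mathbb N$, define the *diagonal*
$$T^h=\{w:w\in T^{h(|w|)}\}.$$
If each $T^K$ is a guess, then so is $T^h$. The next lemma says that a bound that holds for sufficiently many diagonals already holds at a fixed level.

**Lemma 3.5:** *There is a set $H$ of at most $\mathfrak b$ functions, each tending to infinity, with the following property. Let $(T^K)$ be a decreasing sequence of sets of keys, $(\nu_m)$ a sequence of charges, and $(r_m)$ a sequence of nonnegative reals. Suppose that, for each $h\in H$, we have $\nu_m(T^h)\le r_m$ for almost all $m$. Then there is a $K\ge1$ such that $\hat\nu_m(T^K)\le r_m$ for all $m\ge K$.*

**Proof:** Take an unbounded family $F$ of size $\mathfrak b$. We may assume that its members are strictly increasing. For $f\in F$, let $h_f(n)$ be the least $K$ with $f(K)\ge n$. Then $h_f(n)\to\infty$. Let $H=\{h_f:f\in F\}$.

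Suppose that the conclusion fails. For each $K\ge1$, there are then an $m_K\ge K$ and a finite set $S_K\subseteq T^K$ with $\nu_{m_K}(S_K)>r_{m_K}$. Let $n_K$ be the greatest length of a key in $S_K$. Some $f\in F$ has $f(K)\ge n_K$ for infinitely many $K$. For each such $K$ and each $w\in S_K$, we have $h_f(|w|)\le K$, so $S_K\subseteq T^{h_f}$. Hence $\nu_m(T^{h_f})>r_m$ for infinitely many $m$, a contradiction. ∎

Fix this set $H$, and fix distinct infinite binary sequences $x_\alpha$, $\alpha<\omega_1$.

I start with $\epsilon$-companions, the easier case. The idea is that a probability of $n^{-K}$ is not negligible, although it lies below the probabilities of arbitrarily many disjoint events. A nonvanishing probability cannot do that.

**Proposition 3.6:** *There is a set $D$ of at most $\mathfrak b$ guesses such that no sequence of charges $(\nu_m)$ satisfies, for all $A,B\in D$,*
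$$\Pr\nolimits_n(A\mid A\cup B)\text{ is negligible}\quad\text{iff}\quad\nu_m(A\mid A\cup B)\text{ is vanishing}.\tag{2}$$

**Proof:** Let $\ell(n)=\lfloor\log_2n\rfloor$. Choose infinite sets $Z_\beta$, $\beta<\omega_1$, with pairwise finite intersections. For example, $Z_\beta$ can consist of the numerical codes of the prefixes of $x_\beta$. Define the following guesses.

- $E_\alpha$ consists of the keys $w$ that agree with $x_\alpha$ in their first $\ell(|w|)$ bits.
- $A_\beta^K$ consists of the keys $w\in W_{Z_\beta}$ that start with $\min(K\ell(|w|),|w|)$ zeros.

Let $D$ consist of $W$, the sets $\{0,1\}^n$, the $E_\alpha$, the $A_\beta^K$, and the diagonals $A_\beta^h$ for $h\in H$. Then $|D|\le\mathfrak b$.

We have $\Pr_n(E_\alpha)\ge1/n$, so
$$\Pr\nolimits_n(A_\beta^h\mid A_\beta^h\cup E_\alpha)\le n\,2^{-\min(h(n)\ell(n),\,n)},$$
which is negligible. On the other hand, $\Pr_n(A_\beta^K)\ge n^{-K}$ for $n\in Z_\beta$, so $\Pr_n(A_\beta^K)$ is not negligible.

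Suppose that $(\nu_m)$ satisfies (2). Taking $A=\{0,1\}^n$ and $B=W$ shows that $\nu_m(U)$ is vanishing for every finite set $U$ of keys. Fix a $\beta$ for which the conclusion of Lemma 3.4 holds.

For all $\alpha$ and $h\in H$, (2) gives $\nu_m(A_\beta^h)\le\frac12\nu_m(A_\beta^h\cup E_\alpha)$ for almost all $m$. For these $m$, we have $\nu_m(A_\beta^h)\le\nu_m(E_\alpha)$. By Lemma 3.5 and the choice of $\beta$, there is a $K_\alpha$ such that
$$\nu_m(A_\beta^{K_\alpha})\le\nu_m(E_\alpha)\quad\text{for all }m\ge K_\alpha.$$

Since there are uncountably many $\alpha$, infinitely many have the same value $K_\alpha=K$. Take any $j$ of them, say $\alpha_1,\ldots,\alpha_j$. The sets $E_{\alpha_i}$ are pairwise disjoint outside some finite set $U$. So, for $m\ge K$,
$$j\,\nu_m(A_\beta^K)\le\sum_{i=1}^j\nu_m(E_{\alpha_i})\le1+j\,\nu_m(U).$$
Thus $\limsup_m\nu_m(A_\beta^K)\le1/j$ for every $j$. This contradicts (2) for $A=A_\beta^K$ and $B=W$. ∎

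I now turn to the direction of Halpern's theorem. Say that a sequence of charges $(\nu_m)$ *accelerates* $D$ if, for all $A\in D$,
$$\Pr\nolimits_n(A)\text{ is vanishing}\quad\text{iff}\quad\nu_m(A)\text{ is negligible}.$$
There are two obstacles to acceleration, one for each cardinal in S1.

For the first, the plan is to cover an event whose new probability exceeds $m^{-k}$ infinitely often by finitely many events of new probability at most $m^{-k-1}$. The difficulty is that $k$ is known only after the event to be covered has been chosen, while the covering events depend on $k$. The coloring in S3 breaks this circle.

**Proposition 3.7:** *There is a set $D$ of at most $\mathfrak b$ guesses that no sequence of charges accelerates.*

**Proof:** Let $c$ be as in S3, with the finite binary strings as colors. Let $\Phi$ be the countable set of functions that map infinite binary sequences to finite binary strings and depend on only finitely many bits of their argument. List $\Phi\times\{0,1\}^*$ without repetition as $(\sigma_n,u_n)$, $n\ge1$.

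For each $\beta<\omega_1$, write $\{\alpha:\alpha<\beta\}$ as the union of finite sets $B_{\beta,0}\subseteq B_{\beta,1}\subseteq\cdots$. Since the $x_\alpha$ are distinct, we can choose $\tau_{\beta,t}\in\Phi$ with $\tau_{\beta,t}(x_\alpha)=c(\alpha,\beta)$ for all $\alpha\in B_{\beta,t}$. Let
$$Z_\beta=\{n:\ u_n\text{ is a prefix of }x_\beta\text{ and }\sigma_n=\tau_{\beta,|u_n|}\}.$$
This set has one element for each prefix of $x_\beta$. So the sets $Z_\beta$ are infinite and have pairwise finite intersections. Moreover,
$$\text{if }\alpha<\beta,\text{ then }\sigma_n(x_\alpha)=c(\alpha,\beta)\text{ for almost all }n\in Z_\beta.\tag{3}$$

Let $T_\alpha^K$ consist of the keys $w$ that agree, in their first $\min(K,|w|)$ bits, with the string $\sigma_{|w|}(x_\alpha)$ followed by infinitely many zeros. Let $D$ consist of the sets $\{0,1\}^n$, the sets $W_{Z_\beta}$, and the diagonals $T_\alpha^h$ for $h\in H$. Then $|D|\le\mathfrak b$. The sequence $\Pr_n(T_\alpha^h)=2^{-\min(h(n),n)}$ is vanishing, whereas $\Pr_n(W_{Z_\beta})=1$ infinitely often.

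Suppose that $(\nu_m)$ accelerates $D$. Then $\nu_m(U)$ is negligible for every finite set $U$ of keys. For each $\beta$, choose $k_\beta$ such that
$$\nu_m(W_{Z_\beta})>m^{-k_\beta}\quad\text{for infinitely many }m.\tag{4}$$
Each $\nu_m(T_\beta^h)$ is negligible, so Lemma 3.5 gives a $K_\beta$ such that
$$\hat\nu_m(T_\beta^{K_\beta})\le m^{-k_\beta-1}\quad\text{for all }m\ge K_\beta.\tag{5}$$
There is an uncountable set $X\subseteq\omega_1$ on which $(k_\beta,K_\beta)$ has a constant value $(k,K)$, and all of whose members satisfy the conclusion of Lemma 3.4.

For $u\in\{0,1\}^K$, let $X_u$ consist of those $\beta\in X$ for which no smaller $\alpha\in X$ has $c(\alpha,\beta)=u$. No pair from $X_u$ has color $u$, so $X_u$ is countable by S3. Choose $\beta\in X$ outside all the $X_u$. For each $u\in\{0,1\}^K$, choose $\alpha_u\in X$ with $\alpha_u<\beta$ and $c(\alpha_u,\beta)=u$.

By (3), for almost all $n\in Z_\beta$, the set $T_{\alpha_u}^K$ contains every key of length $n$ that starts with $u$. Hence the $2^K$ sets $T_{\alpha_u}^K$ cover $W_{Z_\beta}$, apart from a finite set $U$. By (5), for $m\ge K$,
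$$\nu_m(W_{Z_\beta})=\hat\nu_m(W_{Z_\beta})\le\nu_m(U)+2^Km^{-k-1}.$$
The right side is at most $m^{-k}$ for almost all $m$, contradicting (4). ∎

The second obstacle is present even when all the vanishing sequences $\Pr_n(A)$, $A\in D$, are bounded by a single vanishing sequence. The proof of Proposition 3.2 used a function that agrees infinitely often with each member of a given family. I now show how to extract such a function from any accelerating sequence.

**Proposition 3.8:** *If $\mathrm{cov}(\mathcal M)<\mathfrak b$, then there is a set $D$ of at most $\mathrm{cov}(\mathcal M)$ guesses that no sequence of charges accelerates.*

**Proof:** Let $F$ be a family of size $\mathrm{cov}(\mathcal M)$ as in S2. It has a bound $g\ge1$. Changing finitely many values of each member does not affect the property in S2, so assume that $f(t)<g(t)$ for all $f\in F$ and all $t$.

I first group the coordinates into blocks, a standard device in proofs of S2. Define consecutive intervals $I_0,I_1,\ldots$ partitioning $\mathbb N$, and finite nonempty alphabets $\Sigma_i$, by the recursion
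$$q_i=\prod_{j<i}|\Sigma_j|,\qquad|I_i|=(i+1)q_i+2^i,\qquad\Sigma_i=\prod_{t\in I_i}\{0,\ldots,g(t)-1\}.$$
Let $Y$ consist of the sequences $y=(f|_{I_0},f|_{I_1},\ldots)$ for $f\in F$. It has the following property.

> $(*)$ If $S_i\subseteq\Sigma_i$ and $|S_i|\le|I_i|$ for all $i$, then some $y\in Y$ has $y(i)\notin S_i$ for almost all $i$.

Indeed, by using a different point of $I_i$ for each member of $S_i$, we can define a $z\in\mathbb N^{\mathbb N}$ that agrees somewhere with every member of every $S_i$. Some $f\in F$ agrees with $z$ only finitely often, and the corresponding $y$ is as required.

A *node of length $i$* is an element of $\Sigma_0\times\cdots\times\Sigma_{i-1}$. There are $q_i$ of them. List the nodes of lengths $2,4,8,\ldots$, in order of length, as $s_1,s_2,\ldots$. Write the length of $s_n$ as $2^{j_n}$. Then $j_n\le n$ and $j_n\to\infty$.

For a key $w$ of length $n$, let $s(w)=s_n$, and let $i(w)\in\{0,\ldots,2^{j_n}-1\}$ be the number written in binary by the first $j_n$ bits of $w$. Thus a random key of length $n$ selects a uniformly random position in $s_n$. For $y\in Y$ and $i\in\mathbb N$, define
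$$\begin{aligned}
N_y&=\{w:s(w)\text{ is a prefix of }y\},\\
T_y&=\{w\notin N_y:i(w)\text{ is the first position where }s(w)\text{ and }y\text{ differ}\},\\
R_i&=\{w:i(w)=i\}.
\end{aligned}$$
These are guesses. Let $D$ consist of all of them, so that $|D|\le\mathrm{cov}(\mathcal M)$. Both $\Pr_n(T_y)$ and $\Pr_n(R_i)$ are at most $2^{-j_n}$, whereas $\Pr_n(N_y)=1$ infinitely often.

Suppose that $(\nu_m)$ accelerates $D$. List the countably many sets
$$Y(k,L)=\{y\in Y:\nu_m(T_y)\le m^{-k}\text{ for all }m\ge L\},\qquad k,L\ge1,$$
as $Y_0,Y_1,\ldots$. Put a letter $a\in\Sigma_i$ into $S_i$ if either of the following holds.

1. There are an $r\le i$ and a node $s$ of length $i$ such that $\{y(i):y\in Y_r\text{ extends }s\}=\{a\}$.
2. $i\ge1$ and $\nu_i(C_{i,a})\ge2^{-i}$, where $C_{i,a}$ is the set of keys $w$ such that $s(w)$ has length greater than $i$ and has $a$ in position $i$.

The first clause contributes at most $(i+1)q_i$ letters. For fixed $i$, the sets $C_{i,a}$ are disjoint, so the second contributes at most $2^i$. By $(*)$, some $y\in Y$ has $y(i)\notin S_i$ for almost all $i$. I claim that $\nu_m(N_y)$ is negligible, which is a contradiction.

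Fix $k$. Since $\nu_m(T_y)$ is negligible, $y\in Y(k+2,L)=Y_r$ for some $L$ and $r$. Choose $i_0\ge\max(r,1)$ so that $y(i)\notin S_i$ for all $i\ge i_0$.

For each $i\ge i_0$, the first clause fails for $y(i)$. So there is a $y_i\in Y_r$ that first differs from $y$ at position $i$. If $w\in N_y\cap R_i$, then $s(w)$ is a prefix of $y$ of length greater than $i$. It therefore first differs from $y_i$ at position $i=i(w)$. This shows that $N_y\cap R_i\subseteq T_{y_i}$, and so
$$\nu_m(N_y\cap R_i)\le m^{-k-2}\quad\text{for all }i\ge i_0\text{ and }m\ge L.\tag{6}$$

If $w\in N_y$ and $i(w)\ge m$, then $w\in C_{m,y(m)}$. For $m\ge i_0$, the second clause fails for $y(m)$, so
$$\nu_m(\{w\in N_y:i(w)\ge m\})<2^{-m}.\tag{7}$$

Now let $m\ge\max(i_0,L)$, and split $N_y$ according to whether $i(w)<i_0$, $i_0\le i(w)<m$, or $i(w)\ge m$. By (6), (7), and finite additivity,
$$\nu_m(N_y)\le\sum_{i<i_0}\nu_m(R_i)+m\cdot m^{-k-2}+2^{-m}.$$
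The first term is negligible, so the right side is at most $m^{-k}$ for almost all $m$. Since $k$ was arbitrary, the claim follows. ∎

The upper and lower bounds now match.

**Theorem 3.9:** *Let $\kappa$ be an infinite cardinal, and consider PS structures with a finite vocabulary, discrete measures, and a domain of size at most $\kappa$.*

*(a) Every such structure has an sp-companion iff $\kappa<\mathrm{add}(\mathcal M)$.*

*(b) Every such structure has an $\epsilon$-companion iff $\kappa<\mathfrak b$.*

*Moreover, if $D$ is the set of all guesses, then $M_D$ has no companion of either kind.*

**Proof:** The "if" directions are Propositions 3.2 and 3.3.

In $M_D$, with $V(x)=A$, the error sequence of $\mathit{true}\to\neg G(x)$ is $\Pr_n(A)$. So an sp-companion of $M_D$ accelerates $D$. By S1, there is a set of at most $\mathrm{add}(\mathcal M)$ guesses that cannot be accelerated: use Proposition 3.7 if $\mathfrak b\le\mathrm{cov}(\mathcal M)$, and Proposition 3.8 otherwise. This proves (a).

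With $V(x)=A$ and $V(y)=B$, the error sequence of $(G(x)\vee G(y))\to\neg G(x)$ is $\Pr_n(A\mid A\cup B)$. So an $\epsilon$-companion of $M_D$ satisfies (2), and (b) follows from Proposition 3.6.

Finally, the impossibility statements in Propositions 3.6 and 3.7 remain true when $D$ is enlarged. ∎

**Corollary 3.10:** *If ZFC is consistent, then for the structures of Theorem 3.9 with $\kappa=\aleph_1$, each of the following is consistent with ZFC: both kinds of companion always exist; each kind sometimes fails to exist; $\epsilon$-companions always exist, but sp-companions sometimes do not.*

**Proof:** Martin's axiom together with $2^{\aleph_0}>\aleph_1$ gives $\aleph_1<\mathrm{add}(\mathcal M)$. The continuum hypothesis gives $\mathrm{add}(\mathcal M)=\mathfrak b=\aleph_1$. In the Laver model, $\mathrm{add}(\mathcal M)=\aleph_1<\mathfrak b$. See Blass (2010, Sections 7 and 11). ∎

### 3.3 Sets of Sentences

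A companion has to keep the domain, the worlds, and the interpretation. For questions about satisfiability, any structure would do, so one might hope for better thresholds. The extra freedom turns out not to help.

As in Halpern (2008), given a first-order theory $\Lambda$, let $\mathcal{PS}(\Lambda)$ be the class of PS structures in which $\Lambda$ holds at every world. Let $\Gamma$ be a set of sentences of conditional logic. Call $(\Lambda,\Gamma)$ *$\epsilon$-satisfiable* if all of $\Gamma$ holds under $\models^\epsilon$ at some world of some structure in $\mathcal{PS}(\Lambda)$. Define *sp-satisfiable* similarly. The measures are still required to be discrete.

**Theorem 3.11:** *Let $\kappa$ be an infinite cardinal, and consider pairs $(\Lambda,\Gamma)$ over vocabularies of size at most $\kappa$.*

*(a) Every $\epsilon$-satisfiable pair is sp-satisfiable iff $\kappa<\mathrm{add}(\mathcal M)$.*

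*(b) Every sp-satisfiable pair is $\epsilon$-satisfiable iff $\kappa<\mathfrak b$.*

**Proof:** For the "if" directions, suppose that $\Gamma$ holds at a world $w$ of $M\in\mathcal{PS}(\Lambda)$ under the first semantics. Delete every world other than $w$ that has probability 0 under all the measures. Countably many worlds remain. By induction on formulas, truth at these worlds is unchanged.

Next apply the usual Löwenheim–Skolem closure. It gives a nonempty subset $D_0$ of the domain, of size at most $\kappa$, with two properties. First, $D_0$ is closed under the interpretations of the constant and function symbols at every world. Second, whenever a formula $\exists x\,\varphi$ of conditional logic holds at a world under a valuation into $D_0$, it has a witness in $D_0$.

By induction, restricting the domain to $D_0$ preserves truth at every world under all such valuations. The quantifier step uses the witnesses. In the step for $\to$, the two sets of worlds and the measures are unchanged. The restricted structure has a companion by Proposition 3.2 or 3.3, so $(\Lambda,\Gamma)$ is satisfiable under the other semantics.

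For the "only if" directions, suppose that $\kappa$ is at least the relevant threshold, and take the set $D$ from the corresponding part of the proof of Theorem 3.9. Expand $M_D$ by a constant $\mathbf c_A$ naming each $A\in D$. Let $\theta$ and $\theta'$ range over Boolean combinations of the sentences $G(\mathbf c_A)$. Let $\Lambda$ consist of those $\theta$ that hold at all worlds of $M_D$. Let $\Gamma$ consist of the sentences $\theta\to\theta'$ and $\neg(\theta\to\theta')$ that hold in $M_D$ under the first semantics. Then $(\Lambda,\Gamma)$ is satisfiable under that semantics.

Suppose that $M'\in\mathcal{PS}(\Lambda)$, with measures $\Pr'_m$, satisfies $\Gamma$ under the other semantics. Given a world $v$ of $M'$, consider the sets $[\![\theta]\!]_{M_D}$ for which $\theta$ is true at $v$. They are closed under finite intersections. None is empty, since otherwise $\neg\theta$ would be in $\Lambda$. So they all belong to some ultrafilter $\mathcal U_v$ on $W$. Applying this to both $\theta$ and $\neg\theta$ shows that $[\![\theta]\!]_{M_D}\in\mathcal U_v$ iff $\theta$ is true at $v$.

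For $A\subseteq W$, define
$$\nu_m(A)=\Pr\nolimits'_m(\{v:A\in\mathcal U_v\}).$$
Each $\nu_m$ is a charge, and $\nu_m([\![\theta]\!]_{M_D})=\Pr'_m([\![\theta]\!]_{M'})$ for all $\theta$. Since $M'$ satisfies $\Gamma$, the sequence $(\nu_m)$ accelerates $D$ in case (a) and satisfies (2) in case (b). Either way, this contradicts the choice of $D$. ∎

For countable vocabularies, Theorem 3.11 says that the two semantics have the same consequence relation, in agreement with Halpern's results. Once the language has a name for every nonuniform guess, neither consequence relation contains the other. Relative to a suitable background theory, each semantics finds a contradiction in assumptions that the other can satisfy.
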